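# On the Sample Complexity of Multiplicative Multitask Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many examples per task are needed by multiplicative multitask feature learning, which writes each task's weights as a shared vector, penalized by $\|\cdot\|_k^k$, times a task-specific vector, penalized by $\|\cdot\|_p^p$. For Gaussian designs, we prove lower and upper bounds for every target matrix. Both are governed by the exponent $\theta=2p/(2p+2k-pk)$. If each of $T$ tasks uses $s$ of $d$ features with equal magnitudes, and each used feature serves $m$ tasks, the threshold is $n\asymp sm^{-\theta}(T^\theta+\log(d/n))$. With disjoint supports, the multi-level LASSO therefore needs order $sT^{2/3}$ examples per task under any tuning, whereas $O(s\log d)$ suffice for learning the tasks separately. A polynomial lower bound also holds at every fixed point of the alternating algorithm, and its exponent is sharp for $p=1$. Finally, we show that restricting the shared vector to $[0,1]^d$ replaces the polynomial loss by a logarithm.

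## 1 Introduction

Multitask feature learning (MTFL) tries to save data by selecting features for several tasks at once. A good method should gain when the tasks use the same features and lose little when they do not. Both effects can be measured by the number $n$ of examples that each task requires. We write $T$ for the number of tasks, $d$ for the number of features, $s$ for the number of features used by one task, and $S$ for the number used by at least one task.

Convex joint regularizers are well understood in this respect. The $\ell_{1,2}$ norm works with about $S(1+\log(d)/T)$ examples per task [12]. Block norms can be worse than separate LASSOs when supports overlap little. This was shown for two regression tasks in [14], and for many tasks in the normal means model in [9]. The dirty model [8] and the sparse group LASSO [2] address partial overlap by combining two norms, and the minimax rate for such doubly sparse parameters is known [11].

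Multiplicative decompositions pursue the same goal with a shared factor and a task-specific factor. Wang, Bi, Yu and Sun [18] organized these methods into a family indexed by two exponents $(p,k)$. It contains the method of [1] at $(2,2)$, the multi-level LASSO [13] at $(1,1)$, and their own proposals $(2,1)$ and $(1,2)$. They reduced every member to a joint regularizer, usually nonconvex, and found by simulation that different sharing patterns favor different members. The regularizers with $p=1$ also appear as the group bridge [7] and the hierarchical LASSO [20].

Existing theory does not separate these members. The results in [7, 13, 20] concern asymptotic consistency. The recovery bounds in [6] assume a group restricted eigenvalue condition, which in the multitask model requires $n\ge S$. They thus exclude the regime $s\ll n\ll S$, where task-specific sparsity matters most. Sharp widths of the relevant balls are known for $p=2$ [3]. To our knowledge, the sample complexity was not known for any member with $p<2$.

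In this paper, we find it up to constants for a range of exponents that includes all four formulations. Compared with single-task learning, sharing each feature among $m$ tasks divides the $s\log d$ term by $m^\theta$, but the method also pays $s^{1-\theta}S^\theta$. This cost arises because all tasks can fit their labels on one common set of wrong features, and the regularizer rewards them for agreeing. Our upper bound shows that no competing fit is substantially cheaper than the two we construct. We then treat exact recovery and the alternating algorithm of [18], and analyze a formulation that avoids the polynomial cost.

## 2 The Multiplicative MTFL Model

Task $t$ has a design $X_t\in\mathbb R^{n\times d}$ and labels $y_t=X_t\alpha_t^*+\xi_t$. All design entries are independent $N(0,1)$ variables. The target $A^*=[\alpha_1^*,\dots,\alpha_T^*]$ is fixed, with $\|\alpha^*_t\|_2\le1$. The noise is arbitrary subject to $\sum_t\|\xi_t\|_2^2\le\nu^2nT$, where $\nu\le1$.

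A matrix $A$ has columns $\alpha_t$ and rows $\alpha^j$. We write $\|A\|_p$ for the entrywise $\ell_p$ norm and $\|A\|_{1,u}=\sum_j\|\alpha^j\|_u$. The training loss and the error are

$$F(A)=\frac1{nT}\sum_t\|y_t-X_t\alpha_t\|_2^2,\qquad \operatorname{err}(A)=\frac1T\sum_t\min\{1,\|\alpha_t-\alpha^*_t\|_2\}.$$

The method of [18] returns $\hat A=\operatorname{diag}(\hat c)\hat B$, where $(\hat B,\hat c)$ solves

$$\min_{B,\ c\ge0}\ F(\operatorname{diag}(c)B)+\gamma_1\sum_t\|\beta_t\|_p^p+\gamma_2\|c\|_k^k.\tag{1}$$

Define

$$\rho=\frac k{p+k},\qquad r=p\rho,\qquad\theta=\frac{1-\rho}{1-r/2}=\frac{2p}{2p+2k-pk},\qquad L=1+\max\{0,\log(d/n)\}.$$

We call $(p,k)$ *admissible* if $0<p\le2$, $k>0$ and $r\le1$, and we assume this throughout. Then $0<\theta\le1$.

As observed in [18], Problem (1) is equivalent to

$$\min_A\ F(A)+\lambda R(A),\qquad R(A)=\sum_j\|\alpha^j\|_p^r.\tag{2}$$

Indeed, minimizing $\gamma_1c_j^{-p}\|\alpha^j\|_p^p+\gamma_2c_j^k$ by the weighted AM–GM inequality gives (2) with $\lambda=(\gamma_1/\rho)^\rho(\gamma_2/(1-\rho))^{1-\rho}$. For $p\ne k$ the numerical factor differs from the one in [18], which does not affect the family of estimators. We also allow $\lambda=0^+$, meaning that $R$ is minimized subject to $F=0$.

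The function $R$ is increasing in the absolute values of the entries. It is subadditive because $r\le\min\{1,p\}$. By Hölder's inequality, a matrix with at most $N$ nonzero rows satisfies

$$R(A)\le T^{\rho-r/2}N^{1-r/2}\|A\|_F^r.\tag{3}$$

We measure the complexity of a target by its *effective sparsity*:

$$\kappa(A)=\big(R(A)/T\big)^{2/(2-r)},\qquad\kappa_\varepsilon=\min\{\kappa(A):\operatorname{err}(A)\le\varepsilon\}.$$

The symbols $C$ and $c_0$ denote large and small positive constants that may change between uses. They are absolute unless stated otherwise.

Let $\omega(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$, for standard Gaussian $g$, be the Gaussian width of $K$. We use Gaussian concentration, isoperimetry, symmetrization and contraction as in [10]. We also use Gordon's theorem [5] in the following form. If $V$ is a fixed compact set of unit vectors, then with probability at least $1-2e^{-n/2}$,

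$$\Big|\max_{w\in V}\langle v,X_tw\rangle-\omega(V)\Big|\le2\sqrt n\quad\text{for all unit }v\in\mathbb R^n.\tag{4}$$

## 3 Theoretical Analysis

The two main theorems say that the sample complexity of any target is its effective sparsity, at a suitable accuracy, times $T^\theta+L$.

**Theorem 1.** *Suppose that $L\le n\le c_0\,\kappa_\varepsilon\,(T^\theta+r^2L)$. With probability at least $1-5Te^{-n/2}$, every optimal solution of Problem (2), for every $\lambda$, has $\operatorname{err}(\hat A)>\varepsilon$. One event serves for all $(p,k)$ that satisfy the hypothesis.*

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\nu\le\varepsilon$, and suppose that*

$$n\ge\varepsilon^{-2}\kappa_{\varepsilon^2}\,\Lambda,\qquad\Lambda=T^\theta/\theta+L+\log(1/\varepsilon).$$

*There is a $\lambda$, depending only on $n,T,d,p,k,\varepsilon$, such that with probability at least $1-2e^{-\varepsilon^2nT/2}$ every optimal solution of Problem (2) has $\operatorname{err}(\hat A)\le C\varepsilon$.*

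Theorem 1 rests on Lemma 1, which fits the labels exactly in two cheap ways. The second fit is the quotient property of Wojtaszczyk [19] and of Saab and Yılmaz [17], which we prove in the form needed here. Theorem 2 rests on Lemmas 2–4.

**Lemma 1.** *Let $L\le n\le d/C$. With probability at least $1-5Te^{-n/2}$, all optimal solutions of Problem (2), for all admissible $(p,k)$ and all $\lambda$, satisfy*

$$\kappa(\hat A)\le C\min\{n/T^\theta,\ n/(r^2L)\}.$$

**Proof.** If $F(W)=0$, then $R(\hat A)\le R(W)$ for every $\lambda$. It therefore suffices to construct such matrices $W$. With probability at least $1-e^{-nT/2}$ we have $\sum_t\|X_t\alpha_t^*\|_2^2\le4nT$, and hence

$$\sum_t\|y_t\|_2^2\le9nT.\tag{5}$$

*A fit on common features.* Apply (4) to the unit sphere of the first $16n$ coordinates, whose width exceeds $3\sqrt n$. The corresponding $n\times16n$ submatrix of each $X_t$ has smallest singular value at least $\sqrt n$. So $y_t=X_tw_t$ for some $w_t$ supported on these coordinates with $\|w_t\|_2\le\|y_t\|_2/\sqrt n$. By (3) and (5),

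$$R(W)\le16\,T^\rho n^{1-r/2}=16\,T\,(n/T^\theta)^{1-r/2}.$$

This gives the first bound.

*A fit on separate features.* Let $V$ be the set of $N$-sparse unit vectors, where $N=\lceil C_1n/L\rceil\le(C_1+1)n/L$. Splitting the coordinates into $N$ blocks and choosing the largest entry in each gives $\omega(V)\ge c_0\sqrt{N\log(ed/N)}$. When $d/n$ is large enough, $\log(ed/N)\ge L/2$. A large absolute $C_1$ therefore ensures $\omega(V)\ge6\sqrt n$.

By (4), for every nonzero $z\in\mathbb R^n$ there is $w\in V$ with

$$\langle z,X_tw\rangle\ge\tfrac23\omega(V)\|z\|_2,\qquad\|X_tw\|_2\le\tfrac43\omega(V).$$

The projection of $z$ on $X_tw$ is $aX_tw$ with $|a|\le\|z\|_2/\sqrt n$. The residual has norm at most $(\sqrt3/2)\|z\|_2$. Start from $z=y_t$, repeat on the residuals, and sum the resulting series. This gives $X_tw_t=y_t$ with

$$\|w_t\|_r^r\le N^{1-r/2}\Big(\frac{\|y_t\|_2}{\sqrt n}\Big)^r\sum_{i\ge0}\Big(\frac{\sqrt3}2\Big)^{ir}\le\frac CrN^{1-r/2}\Big(\frac{\|y_t\|_2}{\sqrt n}\Big)^r.$$

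Since $r\le p$, we have $R(W)\le\sum_t\|w_t\|_r^r$. By (5) and Jensen's inequality, this is at most $(C/r)TN^{1-r/2}$. Hence $\kappa(W)\le CN/r^2$. ∎

From now on let $u=2/(2-\theta)$, the exponent conjugate to $2/\theta$.

**Lemma 2.** *Every $H\in\mathbb R^{d\times T}$ satisfies*

$$\|H\|_{1,u}\le R(H)^{1/(2-r)}\big(\|H\|_F^2\big)^{(1-r)/(2-r)}.$$

*In particular, $\|H\|_{1,u}\le T\sqrt{\kappa(H)}$ if $\|H\|_F^2\le T$.*

**Proof.** For $a=r/(2-r)\in(0,1]$ we have $a/p+(1-a)/2=1-\theta/2=1/u$. Thus

$$\|h^j\|_u\le\|h^j\|_p^a\|h^j\|_2^{1-a}=\big(\|h^j\|_p^r\big)^{1/(2-r)}\big(\|h^j\|_2^2\big)^{(1-r)/(2-r)}.$$

The two outer exponents add up to one. Sum over $j$ and apply Hölder's inequality. ∎

**Lemma 3.** *Let $G\in\mathbb R^{d\times T}$ be standard Gaussian, $b\ge0$ and $0<\eta\le1$. There is a random variable $Z\ge0$ with $\mathbb EZ\le\eta\sqrt n$ such that, for all $H$,*

$$\langle G,H\rangle\le b\|H\|_1+2\Big(\sqrt{(Te^{-b^2/2})^\theta/\theta}+\sqrt{L+\log(1/\eta)}\Big)\|H\|_{1,u}+Z\|H\|_F.$$

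**Proof.** Put $q=2/\theta\ge2$. A standard normal variable $g$ satisfies

$$\mathbb E(|g|-b)_+^q\le e^{-b^2/2}\,\mathbb E|g|^q\le e^{-b^2/2}q^{q/2}.\tag{6}$$

Let $M=\sqrt q\,(2Te^{-b^2/2})^{1/q}$ and $Q=\{x+x':\|x\|_\infty\le b,\ \|x'\|_q\le M\}\subset\mathbb R^T$. By (6) and Markov's inequality, $Q$ has Gaussian measure at least $1/2$.

Let $\delta_j$ be the Euclidean distance from row $j$ of $G$ to $Q$. Isoperimetry gives $\Pr(\delta_j>x)\le e^{-x^2/2}$, so $\mathbb E(\delta_j-z)_+^2\le2e^{-z^2/2}$ for $z\ge0$. Take $z^2=2L+4\log(1/\eta)$ and $Z^2=\sum_j(\delta_j-z)_+^2$. Then $\mathbb EZ^2\le\eta^2n$.

Since $\|\cdot\|_q\le\|\cdot\|_2$, row $j$ of $G$ is a sum of three vectors. The first has $\ell_\infty$ norm at most $b$, the second has $\ell_q$ norm at most $M+z$, and the third has $\ell_2$ norm at most $(\delta_j-z)_+$. Apply Hölder's inequality to each part. ∎

The next lemma adapts an argument of Plan and Vershynin [16] to separate designs.

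**Lemma 4.** *Let $K$ be a fixed set of matrices with $\|H\|_F\le D$, and let $x>0$. With probability at least $1-e^{-x^2/2}$, all $H\in K$ satisfy*

$$\sqrt{2n/\pi}\,\sum_t\|h_t\|_2\le\sum_t\|X_th_t\|_2+2\omega(K)+xD.$$

**Proof.** Let $\Phi=\sup_{H\in K}n^{-1/2}\sum_t(\mathbb E\|X_th_t\|_1-\|X_th_t\|_1)$. With independent random signs $e_{ti}$, symmetrization and contraction give

$$\mathbb E\Phi\le2n^{-1/2}\,\mathbb E\sup_{H\in K}\sum_{t,i}e_{ti}(X_th_t)_i=2\omega(K).$$

By the Cauchy–Schwarz inequality, $\Phi$ is $D$-Lipschitz in the design entries. So $\Phi\le2\omega(K)+xD$ with the stated probability. Finally, $\mathbb E\|X_th_t\|_1=n\sqrt{2/\pi}\,\|h_t\|_2$ and $\|X_th_t\|_1\le\sqrt n\,\|X_th_t\|_2$. ∎

We now combine the lemmas.

**Proof of Theorem 1.** By (3), $\kappa_\varepsilon\le\kappa(A^*)\le d/T^\theta$. The hypothesis thus gives $n\le c_0d(1+L)$, which forces $n\le d/C$ when $c_0$ is small. Lemma 1 yields $\kappa(\hat A)\le2Cn/(T^\theta+r^2L)<\kappa_\varepsilon$. Hence $\operatorname{err}(\hat A)>\varepsilon$. ∎

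**Proof of Theorem 2.** Set $\bar\kappa=\varepsilon^2n/\Lambda$, $R_0=T\bar\kappa^{1-r/2}$ and $\lambda=\varepsilon^2/R_0$. Take a matrix attaining $\kappa_{\varepsilon^2}$, and replace by zero each column at distance more than 1 from $\alpha_t^*$. The resulting matrix $A'$ satisfies

$$R(A')\le R_0,\qquad\max_t\|\alpha_t'-\alpha^*_t\|_2\le1,\qquad\sum_t\|\alpha_t'-\alpha_t^*\|_2\le\varepsilon^2T.$$

By Gaussian concentration, $\sum_t\|X_t(\alpha'_t-\alpha_t^*)\|_2^2\le4\varepsilon^2nT$ with probability at least $1-e^{-\varepsilon^2nT/2}$. Then $F(A')\le9\varepsilon^2$. Optimality of $\hat A$ gives $F(\hat A)\le10\varepsilon^2$ and $R(\hat A)\le10R_0$.

Let $H$ be $\hat A-A'$ with every column projected onto the unit ball. Then

$$\sum_t\|X_th_t\|_2\le T\sqrt n\Big(\sqrt{F(\hat A)}+\sqrt{F(A')}\Big)\le7\varepsilon T\sqrt n.$$

Moreover, $H$ lies in $K=\{H:\max_t\|h_t\|_2\le1,\ R(H)\le11R_0\}$. Lemma 2, together with Lemma 3 at $b=0$ and $\eta=\varepsilon$, gives

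$$\omega(K)\le CT\sqrt{\bar\kappa\Lambda}+\varepsilon\sqrt{nT}\le C\varepsilon T\sqrt n.$$

Lemma 4 with $D=\sqrt T$ and $x=\varepsilon\sqrt{nT}$ now yields $\sum_t\|h_t\|_2\le C\varepsilon T$. Therefore $\operatorname{err}(\hat A)\le C\varepsilon+\varepsilon^2$. ∎

## 4 Feature Sharing Interpretation

Call $A^*$ *$(s,m)$-regular* if every column has $s$ nonzero entries, all equal to $\pm s^{-1/2}$, and every nonzero row has $m$ nonzero entries. Then $S=sT/m$. The supports are disjoint when $m=1$ and identical when $m=T$.

**Theorem 3.** *An $(s,m)$-regular target has $(1-\varepsilon)^2sm^{-\theta}\le\kappa_\varepsilon\le sm^{-\theta}$ for $0\le\varepsilon<1$. Consequently, for fixed $(p,k)$, fixed accuracy, small enough noise and $n\ge C\log(edT)$, the sample complexity of Problem (1) has order*

$$n^*=sm^{-\theta}(T^\theta+L)=s^{1-\theta}S^\theta+sL/m^\theta.\tag{7}$$

**Proof.** Direct computation gives $R(A^*)=Ts^{1-r/2}m^{\rho-1}$, so $\kappa(A^*)=sm^{-\theta}$.

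Now let $\operatorname{err}(A)\le\varepsilon$. Project the columns of $A$ onto the unit ball, which increases neither $\kappa$ nor the error. We have $\min\{1,\|\alpha_t-\alpha_t^*\|_2\}\ge1-|\langle\alpha_t,\alpha_t^*\rangle|$. Hölder's inequality in each row and Lemma 2 then give

$$(1-\varepsilon)T\le\sum_{j,t}|A_{jt}A^*_{jt}|\le\|A\|_{1,u}\sqrt{m^\theta/s}\le T\sqrt{\kappa(A)m^\theta/s}.$$

This is the lower bound on $\kappa_\varepsilon$. Theorems 1 and 2 give (7). ∎

**Table 1.** Thresholds for the four formulations compared in [18].

| $(p,k)$ | $\theta$ | Examples per task | Convex norm with the same threshold |
|---|---|---|---|
| $(2,2)$ | $1$ | $S+sL/m$ | $\ell_{1,2}$ |
| $(2,1)$ | $1$ | $S+sL/m$ | $\ell_{1,2}$ |
| $(1,1)$ | $2/3$ | $s^{1/3}S^{2/3}+sL/m^{2/3}$ | $\ell_{1,3/2}$ |
| $(1,2)$ | $1/2$ | $\sqrt{sS}+sL/\sqrt m$ | $\ell_{1,4/3}$ |

The last column holds because the member $(u,2/\theta)$ has regularizer $\|\cdot\|_{1,u}$ and the same exponent $\theta$. At fixed accuracy, nonconvexity thus changes only the constant in (7). For $p\le1$, however, the same sample size also gives exact recovery, up to an additive $\log T$.

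**Theorem 4.** *Let $p\le1$ and $\nu=0$, and let $A^*$ be $(s,m)$-regular. If $n\ge C_{p,k}(n^*+\log T)$, then with probability at least $1-e^{-n/200}$, $A^*$ is the unique solution of Problem (2) with $\lambda=0^+$.*

**Proof.** Here constants may depend on $(p,k)$. Rescale so that the nonzero entries of $A^*$ are $\pm1$, and let $J$ be the set of its nonzero rows. Suppose that $H\ne0$, that $X_th_t=0$ for all $t$, and that $R(A^*+H)\le R(A^*)$.

*Decomposing $H$.* Let $H_0$ be $H$ restricted to the support of $A^*$ and clipped entrywise to $[-1,1]$. Let $a_j$ be the $\ell_1$ norm of row $j$ of $H_0$. Let $b_j$ be the $p$-th power of the $\ell_p$ norm of row $j$ of $H-H_0$. Since

$$|\pm1+h|^p\ge1-\min\{1,|h|\}+(|h|-1)_+^p,$$

a row $j\in J$ contributes at least $(m-a_j+b_j)^\rho$ to $R(A^*+H)$. By concavity,

$$\begin{aligned}(m-a_j+b_j)^\rho-m^\rho&\ge(m+b_j)^\rho-m^\rho-a_jm^{\rho-1}\\&\ge(2^\rho-1)\min\{b_jm^{\rho-1},b_j^\rho\}-a_jm^{\rho-1}.\end{aligned}$$

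A row outside $J$ contributes $b_j^\rho$. Write $H-H_0=H_1+H_2$, where $H_1$ keeps the rows $j\in J$ with $b_j\le m$ and $H_2$ keeps all other rows. Summing over the rows gives

$$\|H_1\|_p^p+m^{1-\rho}R(H_2)\le C\|H_0\|_1.$$

Put $M=\sum_t\min\{\sqrt s,\|h_t\|_2\}>0$. Then $\|H_0\|_1\le\sqrt sM$, so each of $\|H_0\|_1$, $\|H_1\|_p^p$ and $m^{1-\rho}R(H_2)$ is at most $C\sqrt sM$.

*Normalizing.* Multiply column $t$ of $H,H_0,H_1,H_2$ by $\min\{1,\sqrt s/\|h_t\|_2\}$, keeping the same names. The three bounds persist, and so do the equations $X_th_t=0$. Now $\sum_t\|h_t\|_2=M$ and $\|H\|_F^2\le\sqrt sM$.

The matrices $H_1$, $H_2$ and $H_0+H_1$ are entrywise dominated by $H$ in absolute value. The inequality $|x|\le|x|^p+x^2$ gives $\|H_0+H_1\|_1\le C\sqrt sM$. Lemma 2 gives $\|H_2\|_{1,u}\le C\sqrt{sm^{-\theta}}\,M$. Thus $H/M\in K_1+K_2$, where

$$\begin{aligned}K_1&=\Big\{W:\ w^j=0\text{ for }j\notin J,\ \ \|W\|_1\le C\sqrt s,\ \ \sum_t\|w_t\|_2\le1\Big\},\\K_2&=\Big\{W:\ \|W\|_{1,u}\le C\sqrt{sm^{-\theta}},\ \ \|W\|_F\le1\Big\}.\end{aligned}$$

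*Bounding the widths.* Lemma 3 with $b=0$ and $\eta=1/20$ gives $\omega(K_2)\le C\sqrt{n^*}+\sqrt n/20$.

For $K_1$, clip $G$ at $b=\sqrt{2\log(S/s)}$. By the first inequality in (6), each column of the remainder, restricted to $J$, has expected squared norm at most $s$. Its norm is 1-Lipschitz in $G$, so the largest of the $T$ norms has mean at most $\sqrt s+\sqrt{2\log T}$. Hence

$$\omega(K_1)\le C\sqrt{s\log(eT/m)}+\sqrt{2\log T}.$$

Since $\log(eT/m)\le(T/m)^\theta/\theta$, the hypothesis gives $\omega(K_1+K_2)\le\sqrt n/10$. On the event of Lemma 4 with $D=2$ and $x=\sqrt n/10$, the matrix $H/M$ would give $\sqrt{2/\pi}\le0.4$. This is a contradiction. ∎

Formula (7) also indicates how to choose the exponents. Its first term increases with $\theta$ and its second term decreases. For $T\ge2$, it is therefore minimized up to a constant by

$$\theta^*=\min\{1,\log(eL)/\log T\},$$

whatever $s$ and $m$ are. The factor $1/\theta^*$ in Theorem 2 is at most $\log(eT)$. So among admissible $p,k\ge1$, a single choice is within a factor $O(\log T)$ of the best on all regular patterns.

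## 5 Optimization Algorithm

Algorithm 1 of [18] alternates between minimizing over $B$ and setting $c_j\propto\|\alpha^j\|_p^{p/(p+k)}$. It need not reach a global optimum, so it could in principle escape Theorem 1. We show that it also suffers a polynomial loss.

Call $\hat A$ a *fixed point* if, for some $\mu>0$ or for $\mu=0^+$, it minimizes

$$F(A)+\mu\sum_{j:\,\hat\alpha^j\ne0}\|\hat\alpha^j\|_p^{r-p}\,\|\alpha^j\|_p^p\tag{8}$$

among matrices that vanish on the zero rows of $\hat A$. Substituting $\beta_t=\operatorname{diag}(c)^{-1}\alpha_t$ on the nonzero rows shows that this covers the algorithm's fixed points under every tuning. Define $\theta'$ by

$$(1-\theta')(1-\rho)=\theta'(1-p/2).$$

Then $\theta'=1$ for $p=2$ and $\theta'=2/(k+3)$ for $p=1$. The values at $(1,1)$ and $(1,2)$ are $1/2$ and $2/5$.

**Theorem 5.** *Let $m\ge T^{1-\theta'}$ divide $T$. Let $A^*=(A_1+A_2)/\sqrt2$, where $A_1$ is $(s,1)$-regular, $A_2$ is $(s,m)$-regular, and their nonzero rows are disjoint. Suppose that $n\le c_p\,sT/m$, where $c_p>0$ depends only on $p$. Then with probability at least $1-5Te^{-n/2}$, every fixed point has error greater than $1/16$.*

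Taking $m\asymp T^{1-\theta'}$ gives a lower bound of order $sT^{\theta'}$ for tasks that use $2s$ features each.

**Proof.** Let $P$ be the set of nonzero rows of $A_2$, and let $N=|P|=sT/m$. We may assume $n\le10^{-4}N$. Apply (4) to $\{\pm N^{-1/2}\}^P$ and to the unit sphere of $\mathbb R^P$. With the stated probability, (5) holds, and all $t$ and all unit $v$ satisfy

$$\|X_{t,P}^\top v\|_1\ge\sqrt{2/\pi}\,N-2\sqrt{nN},\qquad\|X_{t,P}^\top v\|_2\le\sqrt N+2\sqrt n.$$

Let $P'\subset P$ have $|P'|\ge N/2$. The Cauchy–Schwarz inequality on $P\setminus P'$ gives

$$\sqrt N\,\|X_{t,P'}^\top v\|_2\ge\|X_{t,P'}^\top v\|_1\ge\big(\sqrt{2/\pi}-\sqrt{1/2}\big)N-4\sqrt{nN}\ge N/20.$$

Thus every such $P'$ supports a matrix $W$ with $F(W)=0$ and $\|W\|_F^2\le CnT/N$. By Hölder's inequality,

$$\|W\|_p^p\le CTN^{1-p/2}(n/N)^{p/2}.$$

Suppose that a fixed point $\hat A$ has error at most $1/16$. Call an entry in the support of $A^*$ *missed* if $|\hat A_{jt}|<(8s)^{-1/2}$. A task with $i\le2s$ missed entries has error at least $\sqrt{i/(8s)}\ge i/(4s)$. So at most $sT/4$ entries are missed.

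This has two consequences. First, the rows of $A_1$ give

$$R(\hat A)\ge\tfrac34sT(8s)^{-r/2}\ge\tfrac14Ts^{1-r/2}.$$

Second, the set $P'$ of rows in $P$ with at most $m/2$ missed entries has size at least $N/2$. On these rows $\|\hat\alpha^j\|_p^p\ge ms^{-p/2}/16$, so their weights in (8) are at most $16m^{\rho-1}s^{(p-r)/2}$.

At $A=\hat A$, the weighted sum in (8) equals $R(\hat A)$. Comparing with the exact fit $W$ supported on $P'$ gives $R(\hat A)\le16m^{\rho-1}s^{(p-r)/2}\|W\|_p^p$. Therefore

$$1\le Cm^{\rho-1}(T/m)^{1-p/2}(n/N)^{p/2}\le C(n/N)^{p/2},$$

where the last step uses $m\ge T^{1-\theta'}$. This is false when $c_p$ is small. ∎

For $p=1$, the exponent in Theorem 5 cannot be increased.

**Theorem 6.** *Let $p=1$ and $\nu=0$. Suppose that $A^*$ has $s$-sparse columns and that its nonzero entries have a common magnitude. Run the algorithm from $c=\mathbf 1$, with each subproblem solved subject to $F=0$. If $n\ge CsT^{\theta'}\log(ed)$, then with probability at least $1-2Te^{-c_0n}$ every iterate equals $A^*$.*

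**Proof.** Let $N=\lceil2sT^{\theta'}\rceil$. We use the Gaussian null space property [4, Theorems 6.13 and 9.2]. With the stated probability,

$$\|h_I\|_2\le\|h_{I^c}\|_1/(2\sqrt N)\quad\text{for all }t,\ h\in\ker X_t\text{ and }|I|\le N.$$

In particular, the first step, which is $\ell_1$ minimization, returns $A^*$.

The next step uses weights proportional to $m_j^{r-1}\le1$, where $m_j\ge1$ is the number of tasks using feature $j$. Unused features are dropped. Fix $t$, and let $I$ consist of the support of $\alpha_t^*$ and all $j$ with $m_j>T^{1-\theta'}$. Then $|I|\le N$, and the weights outside $I$ are at least $T^{-(1-\theta')(1-r)}=T^{-\theta'/2}$.

Adding a nonzero $h\in\ker X_t$ to $\alpha_t^*$ lowers the weighted norm on the support by at most $\sqrt s\|h_I\|_2\le\frac12T^{-\theta'/2}\|h_{I^c}\|_1$. It raises the weighted norm outside $I$ by at least $T^{-\theta'/2}\|h_{I^c}\|_1>0$. So the step returns $A^*$ again. ∎

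For $p=1$, the worst-case exponent over these targets is thus $2/(k+3)$ for the algorithm and $2/(k+2)$ for the global optimum. Solving Problem (1) to optimality can cost polynomially more data than running the local algorithm.

## 6 A Bounded Formulation

The vector $c$ is motivated in [18] as a relaxed binary indicator. Relaxing it to $c\ge0$ lets scale move freely between $c$ and $B$, so that $\gamma_1$ and $\gamma_2$ act as one parameter, as already noted in [20]. We keep the upper bound on the indicator:

$$\min_{B,\ 0\le c\le1}\ F(\operatorname{diag}(c)B)+\gamma_1\sum_t\|\beta_t\|_1+\gamma_2\|c\|_k^k.\tag{9}$$

Such interval relaxations are familiar with quadratic penalties [15]. The optimal $c$ for a given $A$ remains explicit:

$$c_j=\min\big\{1,\big(\gamma_1\|\alpha^j\|_1/(k\gamma_2)\big)^{1/(1+k)}\big\}.$$

The bound replaces the term $s(S/s)^\theta$ in (7) by $s\log(eS/s)$, and no regularity of the target is needed.

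**Theorem 7.** *Let $A^*$ have $s$-sparse columns and at most $S$ nonzero rows, where $s\le S\le sT$, and put $m=sT/S$. Let $0<k\le2$, $\theta=2/(k+2)$, $0<\varepsilon\le1$ and $\nu\le\varepsilon$. Suppose that*

$$n\ge\varepsilon^{-2}s\Big(\log(eS/s)+m^{-\theta}\big(L+\log(1/\varepsilon)\big)\Big).$$

*Take $\gamma_1=\varepsilon^2/(T\sqrt s)$ and $\gamma_2=\varepsilon^2/S$. With probability at least $1-e^{-\varepsilon^2nT/2}$, every optimal solution of Problem (9) has error at most $C\varepsilon$.*

**Proof.** Let $\tau=\gamma_2/\gamma_1=m/\sqrt s$. The induced penalty is $\gamma_1\Omega(A)$, where

$$\Omega(A)=\sum_j\inf_{0<c_j\le1}\big(\|\alpha^j\|_1/c_j+\tau c_j^k\big).$$

The constraint $c_j\le1$ gives $\Omega(A)\ge\|A\|_1$. The inequality $x+y\ge x^ry^{1-r}$ gives $\Omega(A)\ge\tau^{1-r}R(A)$. Taking $c_j=1$ on the nonzero rows gives $\Omega(A^*)\le2T\sqrt s$. By optimality, $F(\hat A)\le3\varepsilon^2$ and $\Omega(\hat A)\le3T\sqrt s$.

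Let $H$ be $\hat A-A^*$ with every column projected onto the unit ball. Then $\sum_t\|X_th_t\|_2\le3\varepsilon T\sqrt n$. Also, $H$ lies in the set $K$ defined by

$$\max_t\|h_t\|_2\le1,\qquad\|H\|_1\le5T\sqrt s,\qquad R(H)\le5Ts^{1-r/2}m^{r-1}.$$

Lemma 2 gives $\|H\|_{1,u}\le5T\sqrt{sm^{-\theta}}$ on $K$. Apply Lemma 3 with $b^2=2\log(T/m)$ and $\eta=\varepsilon$. Since $\theta\ge1/2$,

$$\omega(K)\le CT\Big(\sqrt{s\log(eT/m)}+\sqrt{sm^{-\theta}\big(L+\log(1/\varepsilon)\big)}\Big)+\varepsilon\sqrt{nT}\le C\varepsilon T\sqrt n.$$

Lemma 4 with $D=\sqrt T$ and $x=\varepsilon\sqrt{nT}$ completes the proof. ∎

For $k=1/\log(eT)$ we have $m^{-\theta}\le\sqrt e/m$. At fixed accuracy, a total sample size $nT$ of order $sT\log(eT/m)+S\log(ed/S)$ then suffices. This is the complexity that appears in the minimax rate for doubly sparse estimation [11]. The original family can miss it by a polynomial factor even when all four parameters are chosen with hindsight.

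**Theorem 8.** *Let $T$ be a large perfect square, $s=m=\sqrt T$, $d=\lceil e^{\sqrt T}\rceil$ and $\nu=0$, and let $A^*$ be $(s,m)$-regular. If $\sqrt T\le n\le c_0T^{3/4}$, then with probability at least $1-5Te^{-n/2}$, every optimal solution of Problem (1) has error greater than $1/2$. This holds simultaneously for all admissible $(p,k)$ with $p\ge1$ and all $\gamma_1,\gamma_2>0$. Problem (9) reaches any fixed accuracy with $n=O(\sqrt T\log T)$.*

**Proof.** In this range $\sqrt T/2\le L\le\sqrt T$. If $k\ge1$, then $r\ge1/2$, and

$$sm^{-\theta}(T^\theta+r^2L)\ge s\big(m^\theta+m^{1-\theta}/8\big)\ge T^{3/4}/2.$$

If $k<1$, then $\theta\ge2/3$, and the term $sm^\theta$ alone exceeds $T^{3/4}$. Theorems 1 and 3 give the first claim. Theorem 7 with $k=1/\log(eT)$ gives the second. ∎

Up to logarithms, this gap of $T^{1/4}$ is the largest possible between the best value of (7) and $s(1+L/m)$. If $\theta^*=1$, their ratio is bounded by a constant. Otherwise, write $m=T^a$. The ratio at $\theta^*$ is then at most

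$$CT^{\theta^*(1-a)-(\theta^*-a)_+}\le CT^{a(1-a)}\le CT^{1/4}.$$

## 7 Conclusion

One exponent $\theta$ sets both the benefit that multiplicative MTFL draws from shared features and the price it pays for unshared ones. On regular patterns, its sample complexity is $s^{1-\theta}S^\theta+sL/m^\theta$ up to constants. Neither tuning nor stopping at a fixed point of the alternating algorithm removes the polynomial loss in the worst case, but bounding the shared factor does.

Our analysis assumes independent Gaussian designs and the squared loss. For general targets, the lower and upper bounds use the effective sparsity at different accuracies, and we have not optimized the dependence on $\varepsilon$. The upper bounds other than Theorem 6 concern global optima. Whether an alternating algorithm for Problem (9) attains the bound in Theorem 7 remains open.
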